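\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\SAT}{\text{\texttt{SAT}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\imp}{\rightsquigarrow}

\title{The Exact Exponent of DPLL with Uniformly Random Branching on Random 2-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the typical exponential growth rate of the search tree of DPLL, with uniformly random branching variables and chronological backtracking, on random $2$-SAT at every clause density $\alpha$. With high probability the tree has at most linear size when $\alpha<1$. On unsatisfiable formulas at the critical density $\alpha=1$, its exponent equals the entropy of the solutions of a satisfiable critical formula. For $1<\alpha<2\log 2$ the tree has $e^{(\omega(\alpha)+o(1))n}$ nodes with an explicit limiting probability, and has bounded size otherwise. From $2\log2$ on, its size is bounded in probability. The function $\omega$ is given by a distributional fixed-point equation and is strictly decreasing on $[1,2\log 2]$. This is an exactly solved easy--hard--easy pattern whose peak lies at the satisfiability threshold. The proof also gives the exponential rate of the probability that a typical satisfiable formula with $\alpha\le1$ stays satisfiable when a linear number of variables are fixed at random. If the variables are instead taken in a fixed order, unsatisfiable formulas in the critical window have search trees of size $e^{\Theta(n^{2/3})}$ in probability.
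\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Let $F_k(n,m)$ be the law of a conjunction of $m$ independent uniform clauses, each on $k$ distinct variables out of $n$. When the running time of a backtracking solver on such formulas is plotted against the density $m/n$, it is first small, then rises sharply near the satisfiability threshold, and then falls again \cite{SML96}. This easy--hard--easy pattern is one of the main reasons for the interest in random satisfiability.

For $k=2$ the threshold is at density one \cite{CR92,Goe96}. Basse-O'Connor and Skj{\o}tt \cite{BS25} asked how many variables of a formula at this density can be fixed without affecting satisfiability. They showed that this number, the \emph{degrees of freedom}, is $n^{1/3+o(1)}$, compared with order $n^{1/2}$ below the threshold \cite{BOS25}. They interpret it as the depth that the DPLL algorithm \cite{DLL62} can reach before its first contradiction, and they propose its collapse as an explanation of the peak in running time.

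The running time, however, is the size of the whole search tree, and this depends on what happens after the first contradiction. In this paper we compute its exponential growth rate for random $2$-SAT and uniformly random branching. The peak does occur at the threshold, and we find its height and the curve that descends from it. The tree turns out to be dominated by branches that fix linearly many variables, far beyond the degrees of freedom. Our main task is to count such partial assignments in a typical formula.

\subsection{Main results}

A node of the DPLL search tree is a sequence of branching literals, the root being the empty sequence. At each node the algorithm sets these literals to true and runs unit propagation. If a contradiction appears, it backtracks. If all clauses are satisfied, it stops. Otherwise it selects an unfixed variable and tries its two values in turn. We write $T$ for the number of nodes visited, and consider three classical selection rules \cite{CF86,CF90,BKPS02}:
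\begin{itemize}
\item UC selects a variable uniformly among all unfixed variables.
\item GUC selects a uniform variable from a uniform clause that is not yet satisfied.
\item ORDERED selects the unfixed variable of smallest index.
\end{itemize}
The first two rules use fresh randomness at every node.

For $\alpha>0$ let $\theta=\theta(\alpha)$ be the largest solution of $\theta=1-e^{-\alpha\theta}$, and put $\gamma(\alpha)=\alpha(1-\theta)^2$. Then $\gamma(\alpha)=\alpha$ for $\alpha\le1$, and $\gamma(\alpha)<1$ for $\alpha>1$. For $0\le\gamma<1$ and $t\ge0$ consider the equation
\begin{equation}\label{eq:rde}
X\stackrel{\mathcal D}{=}t+\sum_{i=1}^{N}\log\big(1+(e^{X_i}-1)e^{-Y_i}\big),
\end{equation}
where $N\sim\text{Poisson}(\gamma)$, the $X_i$ and $Y_i$ are copies of $X$, and all these variables are independent. We show in Section~\ref{sec:tree} that exactly one law on $[0,\infty)$ solves it. With $X^{(t)}$ and $Y^{(t)}$ independent samples from this law, define
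\[
u_\gamma(t)=\EE\bigg[\frac1{e^{X^{(t)}}+e^{Y^{(t)}}-1}\bigg],\qquad S_\gamma(t)=\int_0^tu_\gamma(s)\,ds .
\]
The limit $S_1(t)=\lim_{\gamma\uparrow1}S_\gamma(t)$ exists uniformly in $t\in[0,\infty]$, see Lemma~\ref{lem:free}. Finally, let
\begin{equation}\label{eq:omega}
\omega(\alpha)=\sup_{t\ge0}\Big\{(1-\theta)^2S_{\gamma(\alpha)}(t)-\theta^2t\Big\},\qquad(\alpha\ge1).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Phi\sim F_2(n,m)$ with $m/n\to\alpha\in(0,\infty)$, and run DPLL with the rule UC.
\begin{enumerate}[label=(\arabic*)]
\item If $\Phi\in\SAT$, then $T\le2n+1$. This holds with high probability when $\alpha<1$.
\item If $\alpha=1$, then for every $\varepsilon>0$,
\[
\lim_{n\to\infty}\PP\big(\Phi\notin\SAT,\ |n^{-1}\log T-\omega(1)|>\varepsilon\big)=0.
\]
\item If $1<\alpha<2\log2$ and $q=\theta^2/(1-\theta)^2$, then for every $0<\varepsilon<\omega(\alpha)$,
\[
\lim_{n\to\infty}\PP\big(|n^{-1}\log T-\omega(\alpha)|\le\varepsilon\big)=1-q,\qquad
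\lim_{j\to\infty}\lim_{n\to\infty}\PP(T\le j)=q.
\]
\item If $\alpha\ge2\log2$, then $T$ is bounded in probability.
\end{enumerate}
The function $\omega$ is continuous and strictly decreasing on $[1,2\log2]$, with $\omega(1)=S_1(\infty)$ and $\omega(2\log2)=0$.
\end{theorem}

Part (1) is the classical observation of Even, Itai and Shamir \cite{EIS76}, and is included to complete the picture. The exponent thus jumps from zero to its maximum at the threshold. The next theorem explains the meaning of $S_\gamma$ and identifies the height of the jump. As in \cite{BS25}, $\Phi_\cL$ denotes $\Phi$ with the literals in $\cL$ fixed to true.

\begin{theorem}\label{thm:fix}
Let $\Phi\sim F_2(n,m)$ with $m/n\to\alpha\in(0,1]$, and let $0<\pi\le1$. Let $\cL$ fix each variable independently with probability $\pi$, to an independent uniform value. Then, on the event $\{\Phi\in\SAT\}$,
\[
\frac1n\log\PP\big(\Phi_\cL\in\SAT\,\big|\,\Phi\big)=\log\Big(1-\frac\pi2\Big)+S_\alpha\Big(\log\frac{2-\pi}{2-2\pi}\Big)+o_{\PP}(1).
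\]
In particular, taking $\pi=1$, the number of solutions on this event is $\exp\big(nS_\alpha(\infty)+o_\PP(n)\big)$.
\end{theorem}

Hence, to exponential order, UC needs as many nodes to refute a critical formula as a satisfiable critical formula has solutions. Our last theorem shows how the picture depends on the rule. Put
\[
\alpha_G=\frac{3+\sqrt5}2\log\frac{1+\sqrt5}2\approx1.26 .
\]

\begin{theorem}\label{thm:other}
Let $\Phi\sim F_2(n,m)$ with $m/n\to\alpha\ge1$.
\begin{enumerate}[label=(\arabic*)]
\item Use the rule GUC. If $\alpha<\alpha_G$, there is a $c>0$ such that
\[
\lim_{n\to\infty}\PP\big(\Phi\notin\SAT,\ T<e^{cn}\big)=\frac{\theta^2(2-\theta)}{(1-\theta)^3}<1.
\]
If $\alpha\ge\alpha_G$, then $T$ is bounded in probability.
\item Use the rule ORDERED. If $m=n+O(n^{2/3})$, then conditionally on $\Phi\notin\SAT$ both $n^{-2/3}\log T$ and its reciprocal are bounded in probability. If $\alpha>1$, then $T$ is bounded in probability.
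\end{enumerate}
\end{theorem}

\subsection{Related work}

The closest work on search trees is that of Cocco and Monasson \cite{CM01,CM04}, who describe DPLL on mixtures of $2$- and $3$-clauses as a growth process. The densities $2\log2$ and $\alpha_G$ are the values, for pure $2$-SAT, of the ``halt lines'' in their heuristic analysis. That analysis, and the generating function method of \cite{Mon05}, average the size of the tree over the formula. Such averages can be dominated by rare formulas. Theorem~\ref{thm:main} concerns a typical formula and a typical run.

For $k\ge3$, exponential bounds that hold with high probability are proved in \cite{CS88,BKPS02,ABM04}. They do not identify the constant in the exponent. We know of no earlier determination of the typical exponent of a backtracking algorithm at all densities of a random satisfiability model. Our analysis of ORDERED uses an idea of \cite{BKPS02}: the search is cut off by the first variable for which both values are refuted by unit propagation. Jia and Moore \cite{JM04} showed for graph colouring that a small obstruction can cause an exponential amount of backtracking.

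Since $2$-SAT is solvable in linear time \cite{EIS76,APT79}, our results describe particular algorithms and not the difficulty of the problem. They do bear on the proposed link between continuous phase transitions and cheap search \cite{MZK99}. The transition of $2$-SAT is continuous \cite{BBC01}, and yet UC and GUC are exponential on its unsatisfiable critical instances.

The critical window has width $n^{2/3}$ clauses \cite{BBC01}. Ravelomanana \cite{Rav26} recently found the limiting probability of satisfiability inside it, together with limit laws for the backbone and the spine, using formulas with order $n^{1/3}$ added unit clauses. Theorem~\ref{thm:fix} treats linearly many fixed variables, conditionally on the formula.

For $\pi=1$ and $\alpha<1$, Theorem~\ref{thm:fix} recovers the existence of the limiting entropy, with a different formula. That limit was predicted by Monasson and Zecchina \cite{MZ96} and proved by Achlioptas et al.\ \cite{ACH21}. From the latter paper we borrow the idea of comparing extremal boundary conditions on a Galton--Watson tree. We apply it to partial assignments, where a symmetry gives an exact contraction. The exact exponent of GUC remains open.

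\section{Preliminaries}

\subsection{Notation and conventions}

Variables are the elements of $[n]$ and literals are the elements of $\pm[n]$. Throughout, $\Phi\sim F_2(n,m)$ and $m/n\to\alpha$. We write w.h.p.\ for ``with probability tending to one''. Logarithms are natural unless a base is shown.

A formula is viewed as a multigraph on its variables, with one edge for each clause. Let $\cT_\alpha$ be the random tree formula in which every variable $v$ has $\text{Poisson}(\alpha)$ child clauses containing $v$ and, independently, $\text{Poisson}(\alpha)$ child clauses containing $-v$. Each child clause leads to a new variable with a uniform sign. We use the standard fact that, for each fixed $r$, the empirical distribution of the radius-$r$ neighbourhoods in $\Phi$ converges in probability to the law of the radius-$r$ neighbourhood of the root of $\cT_\alpha$.

\subsection{Fixing variables and unit propagation}

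A clause $\ell\vee\ell'$ gives the implications $-\ell\to\ell'$ and $-\ell'\to\ell$. We write $\ell\imp\ell'$ if there is a directed path, possibly of length zero, from $\ell$ to $\ell'$. This is equivalent to $-\ell'\imp-\ell$. Put
\[
\Out(\ell)=\{\ell':\ell\imp\ell'\},\qquad\cl(\cL)=\bigcup_{\ell\in\cL}\Out(\ell).
\]
A set $\cL$ of literals is \emph{viable} if $\cl(\cL)$ contains no complementary pair, that is, if unit propagation from $\cL$ finds no contradiction. It then \emph{fixes} the variables occurring in $\cl(\cL)$.

Two literals $\ell,\ell'$ are in \emph{conflict} if $\ell\imp-\ell'$. This relation is symmetric, and the literals in conflict with $\ell$ are those of $-\Out(\ell)$. A literal is \emph{failed} if it is in conflict with itself. By contraposition, $\cL$ is viable if and only if no two of its literals, equal or not, are in conflict. A literal is \emph{$K$-light} if it is not failed and $|\Out(\ell)|\le K$.

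For $i\in\{0,1,2\}$ let $V_i$ be the set of variables with exactly $i$ failed literals. Let $\Psi$ be the subformula induced on $V_0$.

\begin{fact}\label{fact:basic}
The following hold for every $2$-CNF formula $\Phi$.
\begin{enumerate}[label=(\arabic*)]
\item If $\cL$ is viable and does not fix the variable of $\ell$, then $\cL\cup\{\ell\}$ is viable if and only if $\ell$ is not failed. No viable set fixes a variable in $V_2$.
\item $\Phi\in\SAT$ if and only if $V_2=\emptyset$. In that case the viable sets are exactly those that extend to a solution.
\item A non-failed literal of a variable in $V_1$ is in conflict only with failed literals. Two literals on $V_0$ are in conflict in $\Phi$ if and only if they are in conflict in $\Psi$.
\end{enumerate}
\end{fact}

\begin{proof}
(1) A conflict between $\ell$ and a member of $\cL$ would put $-\ell$ in $\cl(\cL)$. Also, the closure of a viable set contains no failed literal.

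(2) If $V_2=\emptyset$, then by (1) a viable set can be extended until it fixes every variable, and its closure is then a solution. Conversely, solutions and their subsets are viable.

(3) A literal that implies a failed literal is failed. So if $-\ell$ is failed and $\ell'\imp-\ell$, then $\ell'$ is failed. Next suppose $\ell\imp y\imp\ell'$. If $y$ is failed then so is $\ell$, and if $-y$ is failed then so is $-\ell'$. Hence a path between literals on $V_0$ stays on $V_0$.
\end{proof}

The \emph{viable tree} consists of all viable nodes generated by the rule when the search is continued past any solution. By Fact~\ref{fact:basic}, a node that branches on a variable in $V_i$ has $2-i$ viable children. If $\Phi\in\SAT$, the search therefore never returns from a viable node. Together with \cite{CR92,Goe96}, this proves Theorem~\ref{thm:main}(1). If $\Phi\notin\SAT$, then
\begin{equation}\label{eq:TW}
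T=2W+1,
\end{equation}
where $W$ is the size of the viable tree.

\subsection{Sketch of proof}

We run the UC tree in continuous time. Given $\Phi$, the expected number of branches alive at time $t$ is a weighted count $M(t)$ of viable sets. Fixing variables can only decrease this count, and this gives a second moment bound that loses only a polynomial factor. The loss is harmless once the top of the tree has produced polynomially many branches.

The top of the tree is approximately a Galton--Watson process, which accounts for the probability $q$. To compute $M(t)$, we note that $V_2$ kills branches at a constant rate and that $V_1$ has no effect. The remaining formula $\Psi$ looks locally like $\cT_\gamma$, and on that tree the count is solved by the recursion \eqref{eq:rde}. The critical density is reached by continuity.

\section{Main decomposition of the search tree}

Here we state the lemmas and derive the theorems from them. The lemmas are proved in Section~\ref{sec:proofs}.

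\subsection{Technical lemmas}

In $\cT_\alpha$ we call a literal failed if its out-set is infinite, and define $V_0,V_1,V_2$ accordingly. The out-sets of the two root literals are independent Galton--Watson trees with offspring law $\text{Poisson}(\alpha)$, so each of these literals is failed with probability $\theta$.

\begin{lemma}\label{lem:local}
The local convergence of $\Phi$ to $\cT_\alpha$ remains true when the failed literals are marked. In particular, $|V_0|/n\to(1-\theta)^2$ and $|V_2|/n\to\theta^2$ in probability. Moreover, given that the root of $\cT_\alpha$ is in $V_0$, its component in the subformula induced on $V_0$ has the law of $\cT_{\gamma(\alpha)}$.
\end{lemma}

Let $\xi$ be the sum of two independent Bernoulli variables. For UC both have mean $1-\theta$. For GUC their means are $1-\theta$ and $(1-\theta)^2$. Let $q$ be the extinction probability of the Galton--Watson process with offspring $\xi$.

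\begin{lemma}\label{lem:top}
Let $\alpha\ge1$ and use UC or GUC.
\begin{enumerate}[label=(\arabic*)]
\item For each fixed $j$, the first $j$ generations of the viable tree converge in distribution to those of the Galton--Watson tree with offspring $\xi$.
\item If $\EE[\xi]>1$, there are constants $K,\delta>0$ and $b>1$ with the following property. For integers $d=d(n)\to\infty$ with $d\le\delta n$, with probability at least $1-q-o(1)$ some generation of the viable tree contains at least $b^d$ nodes that each fix at most $2Kd$ variables.
\end{enumerate}
\end{lemma}

For UC, the condition $\EE[\xi]>1$ means $\theta<1/2$, that is, $\alpha<2\log2$. For GUC it means $1-\theta>(\sqrt5-1)/2$, that is, $\alpha<\alpha_G$. When it holds, $q=\PP(\xi=0)/\PP(\xi=2)$, which gives the values in Theorems~\ref{thm:main} and~\ref{thm:other}. Otherwise $q=1$.

\subsection{Decomposition under uniformly random branching}

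For a viable set $\cL$ and $t\ge0$ define
\begin{equation}\label{eq:M}
M_\cL(t)=e^{-nt}\sum_{\rho:\ \cL\cup\rho\text{ viable}}(e^t-1)^{|\rho|},\qquad I_\cL=\int_0^\infty M_\cL(t)\,dt,
\end{equation}
where $\rho$ ranges over sets of literals. We omit the subscript when $\cL=\emptyset$. We write $M^\Psi$ for the function $M$ of the formula $\Psi$, with $|V_0|$ in place of $n$.

Subsets of viable sets are viable. Consequently,
\begin{equation}\label{eq:delete}
\text{excluding $j$ given literals from $\rho$ divides the sum in \eqref{eq:M} by at most $e^{tj}$.}
\end{equation}
A viable $\rho$ is compatible with $\cL$ exactly when it avoids $-\cl(\cL)$, so
\begin{equation}\label{eq:ML}
M_\cL(t)\ge e^{-t|\cl(\cL)|}M(t).
\end{equation}
By Fact~\ref{fact:basic}(3), a viable set of $\Phi$ consists of a viable set of $\Psi$ and an arbitrary set of non-failed literals on $V_1$. This gives the decomposition
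\begin{equation}\label{eq:factor}
M(t)=e^{-t|V_2|}M^\Psi(t).
\end{equation}

Let $W_\cL$ be the size of the viable tree that UC grows from $\cL$.

\begin{lemma}\label{lem:moments}
Fix an unsatisfiable $2$-CNF formula on $n$ variables and a viable set $\cL$. Then, over the choices of UC,
\[
I_\cL\le\EE[W_\cL]\le nI_\cL\qquad\text{and}\qquad\PP\big(W_\cL\ge\tfrac12I_\cL\big)\ge\frac1{12n^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:free}
The map $\gamma\mapsto S_\gamma$ extends continuously to $[0,1]$, in the supremum norm over $t\in[0,\infty]$. For every $\alpha>0$,
\[
\sup_{t\in[0,\infty]}\Big|\frac1n\log M^\Psi(t)-(1-\theta)^2S_{\gamma(\alpha)}(t)\Big|\to0\quad\text{in probability}.
\]
Furthermore, for $\gamma<1$ we have $0\le u_\gamma(t)\le e^{-t}$, and $u_\gamma(t)\to1$ as $t\downarrow0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha\ge1$, and let $J_\alpha(t)$ be the expression in braces in \eqref{eq:omega}. By \eqref{eq:factor} and Lemmas~\ref{lem:local} and~\ref{lem:free},
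\begin{equation}\label{eq:J}
n^{-1}\log M(t)\to J_\alpha(t)\quad\text{in probability, uniformly for bounded $t$.}
\end{equation}

\emph{The function $\omega$.} Continuity follows from Lemma~\ref{lem:free}, since restricting the supremum to $t\le t_0$ changes it by at most $e^{-t_0}$. For $\alpha>1$ we have
\[
J_\alpha(t)=\int_0^t\big((1-\theta)^2u_{\gamma(\alpha)}(s)-\theta^2\big)\,ds.
\]
Hence $\omega(\alpha)=0$ if $\theta\ge1/2$. If $0<\theta<1/2$, the supremum is positive and is attained at some $t>0$.

For strict monotonicity it now suffices to show that $J_\alpha(t)>J_{\alpha'}(t)$ when $1\le\alpha<\alpha'$ and $t>0$. Realise $\Phi$ as a uniform selection of $m$ clauses from $\Phi'\sim F_2(n,\lfloor\alpha'n\rfloor)$. By Lemma~\ref{lem:local}, w.h.p.\ linearly many variables have degree one and a failed literal in $\Phi'$. W.h.p.\ at least $cn$ of them occur in no clause of $\Phi$, for some $c>0$. With $z=e^t-1$, each of these contributes a factor $1+2z$ to the sum \eqref{eq:M} for $\Phi$. Viable sets of $\Phi'$ are viable in $\Phi$ and avoid the failed literals of $\Phi'$. The sum for $\Phi'$ is therefore at most $\big(\frac{1+z}{1+2z}\big)^{cn}$ times that for $\Phi$, and \eqref{eq:J} gives the claim.

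\emph{Upper bound.} If $\Phi\notin\SAT$, then $|V_2|\ge1$, and \eqref{eq:factor} gives
\[
I\le\sup_{t\ge0}e^{-t(|V_2|-1)}M^\Psi(t)\le\exp\big(n\omega(\alpha)+o_\PP(n)\big).
\]
For the last step, the supremum may be restricted to bounded $t$ when $\theta>0$, and the first factor is bounded by one when $\theta=0$. By Lemma~\ref{lem:moments} and Markov's inequality, $\PP(W>n^2I\mid\Phi)\le1/n$. Hence
\[
\PP\big(\Phi\notin\SAT,\ n^{-1}\log T>\omega(\alpha)+\varepsilon\big)\to0 .
\]

\emph{Lower bound.} Let $\alpha<2\log2$. Choose a bounded interval on which $J_\alpha>\omega(\alpha)-\varepsilon/2$. Integrating \eqref{eq:ML} over it and using \eqref{eq:J}, we find that w.h.p.
\begin{equation}\label{eq:IL}
I_\cL\ge e^{n(\omega(\alpha)-\varepsilon)}\quad\text{for all viable $\cL$ with $|\cl(\cL)|\le\sqrt n$.}
\end{equation}
Apply Lemma~\ref{lem:top}(2) with $d=\lceil3\log_bn\rceil$. With probability at least $1-q-o(1)$, some generation contains $n^3$ nodes that each fix at most $\sqrt n$ variables. Condition on $\Phi$ and on the tree up to the first such generation. The subtrees at these nodes are independent. If $\Phi$ is unsatisfiable and satisfies \eqref{eq:IL}, then by Lemma~\ref{lem:moments} one of them has at least $\frac12e^{n(\omega(\alpha)-\varepsilon)}$ viable nodes, except with probability at most $e^{-n/12}$. By \eqref{eq:TW},
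\[
\limsup_{n\to\infty}\PP\big(\Phi\notin\SAT,\ n^{-1}\log T<\omega(\alpha)-\varepsilon\big)\le q .
\]

For $\alpha=1$ we have $q=0$, and (2) follows. For $\alpha>1$ the formula is unsatisfiable w.h.p. By Lemma~\ref{lem:top}(1) and \eqref{eq:TW}, the probability $\PP(T\le j)$ converges, and its limit tends to $q$ as $j\to\infty$. This proves (4), and together with the two bounds it proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Let $\Phi\in\SAT$ and $\pi<1$, and define $t$ by $e^t=(2-\pi)/(2-2\pi)$. By Fact~\ref{fact:basic}(2) and \eqref{eq:factor},
\[
\PP(\Phi_\cL\in\SAT\mid\Phi)=\sum_{\rho\text{ viable}}\Big(\frac\pi2\Big)^{|\rho|}(1-\pi)^{n-|\rho|}=\Big(1-\frac\pi2\Big)^nM^\Psi(t).
\]
By continuity this also holds for $\pi=1$ and $t=\infty$. Now apply Lemma~\ref{lem:free}.
\end{proof}

\subsection{Decomposition under the other two rules}

We use two results of \cite{BBC01}. First, if $m=n+O(n^{2/3})$, then $\PP(\Phi\notin\SAT)$ is bounded away from zero. Their formulas have distinct clauses, but the statement transfers by monotonicity, since the number of repeated clauses in $\Phi$ is bounded in probability. Second, if every possible clause is present independently with probability $(1+O(n^{-1/3}))/(2n)$, then a given literal is failed with probability $O(n^{-1/3})$.

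\begin{lemma}\label{lem:core}
If $m=n+O(n^{2/3})$, then conditionally on $\Phi\notin\SAT$ both $|V_2|/n^{1/3}$ and its reciprocal are bounded in probability.
\end{lemma}

The scale $n^{1/3}$ of the contradictory components is also part of the much finer description in \cite{Rav26}. We give a short direct proof of what we need.

\begin{proof}[Proof of Theorem~\ref{thm:other}]
(1) For $\alpha<\alpha_G$, Lemma~\ref{lem:top}(2) with $d=\lfloor\delta n\rfloor$ shows that the limit superior is at most $q$ when $c<\delta\log b$. This settles $\alpha=1$, where $q=0$. For $\alpha>1$, Lemma~\ref{lem:top}(1) gives $\lim_j\lim_n\PP(T\le j)=q$, which proves the remaining claims.

(2) Let $\Phi\notin\SAT$ and $\tau=\min V_2$. Given its size, $V_2$ is a uniform subset of $[n]$, so
\[
\PP\big(\tau\le j\,\big|\,|V_2|\big)\le j|V_2|/n,\qquad\PP\big(\tau>j\,\big|\,|V_2|\big)\le e^{-j|V_2|/n}.
\]
No viable node fixes $\tau$. Hence every branching variable is at most $\tau$, and $T\le2^{\tau+1}$. For $\alpha>1$ the claim now follows from Lemma~\ref{lem:local}.

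In the window, Lemma~\ref{lem:core} shows that $n^{2/3}/C\le\tau\le Cn^{2/3}$ with conditional probability close to one when $C$ is large. Call $v\le Cn^{2/3}$ \emph{detached} if $v\in V_0$ and $\Out(v)\cup\Out(-v)$ involves no other variable of index at most $Cn^{2/3}$. All out-sets in $\cT_1$ are almost surely finite. By local convergence and symmetry, a given $v$ is therefore detached w.h.p., so only $o_\PP(n^{2/3})$ of these variables are not detached.

A detached variable is not fixed by propagation from other branching literals, and every node that branches below $\tau$ has a viable child. Thus the viable branches double at each detached $v<\tau$. This gives $\log_2T=\tau+o_\PP(n^{2/3})$, which finishes the proof.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:moments}}

Let a viable node with $U$ unfixed variables live for an exponential time of rate $U$. It then branches on a uniform unfixed variable and is replaced by its viable children. We claim that the expected number of nodes alive at time $t$ is $M_\cL(t)$.

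Consider a possible viable node $(\ell_1,\dots,\ell_d)$, and let $U_i$ be the number of unfixed variables after its first $i$ branchings. The event that it is created by branchings at times $0=t_0<t_1<\dots<t_d\le t$, and is alive at time $t$, has density
\[
e^{-U_d(t-t_d)}\prod_{i=1}^de^{-U_{i-1}(t_i-t_{i-1})}.
\]
Now consider a second process, in which every variable has a single exponential clock of rate one, shared by all nodes. When the clock rings, every living node that has not fixed this variable branches on it. The above event has the same density in this process. The two processes thus have the same expected number of living nodes.

In the second process let $R_t$ be the set of variables whose clocks have rung by time $t$. Every living node fixes all of $R_t$, and two living nodes disagree on some variable of $R_t$. Conversely, every assignment $\rho$ of $R_t$ with $\cL\cup\rho$ viable leads to a living node, by following $\rho$ at each branching. The living nodes are therefore in bijection with these assignments. Averaging over $R_t$ gives
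\[
\sum_{\rho:\ \cL\cup\rho\text{ viable}}(1-e^{-t})^{|\rho|}e^{-t(n-|\rho|)}=M_\cL(t),
\]
as claimed. Hence $I_\cL$ is the expected sum of all lifetimes. Since the formula is unsatisfiable, every viable node has $1\le U\le n$, and so $I_\cL\le\EE[W_\cL]\le nI_\cL$.

For the second moment, condition on a given viable node belonging to the tree. The tree then consists of at most $n$ ancestors of this node, the subtree at the node, and at most $n$ subtrees at siblings along its path. Each of these subtrees is grown with fresh randomness from a viable set $\cL'\supseteq\cL$, and $I_{\cL'}\le I_\cL$ by \eqref{eq:M}. The conditional mean of $W_\cL$ is thus at most
\[
n+(n+1)nI_\cL\le3n^2\,\EE[W_\cL].
\]
Summing over the possible nodes gives $\EE[W_\cL^2]\le3n^2\EE[W_\cL]^2$. The Paley--Zygmund inequality completes the proof.\qed

\subsection{The recursion on trees}\label{sec:tree}

For $x,y\ge0$ put
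\[
G(x,y)=\log(e^x+e^y-1),\qquad H(x,y)=G(x,y)-y=\log\big(1+(e^x-1)e^{-y}\big).
\]
The function $G$ is symmetric and increasing. The function $H$ is increasing in $x$ and non-increasing in $y$, and $0\le H(x,y)\le x$.

Consider a finite rooted tree formula in which each literal has a weight $t_\ell\ge0$. For a variable $v$, let $\mu_v$ be the probability measure on the viable sets $\rho$ of the subtree at $v$ that is proportional to $\prod_{\ell\in\rho}(e^{t_\ell}-1)$. For a literal $\ell$ of $v$, let $\partial\ell$ be the set of literals $y$ of children of $v$ with $y\to\ell$. Starting from the leaves, define
\begin{equation}\label{eq:rec}
X(\ell)=t_\ell+\sum_{y\in\partial\ell}H\big(X(y),X(-y)\big).
\end{equation}

\begin{lemma}\label{lem:rec}
For each literal $\ell$ of $v$,
\[
\mu_v(\rho\text{ does not fix }v)=e^{-G(X(v),X(-v))},\qquad\mu_v\big(\ell\notin\cl(\rho)\big)=e^{-H(X(\ell),X(-\ell))}.
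\]
\end{lemma}

\begin{proof}
We use induction. Sample independently from the measures of the children, and add each literal $\ell$ of $v$ independently with probability $1-e^{-t_\ell}$. Let $E_\ell$ be the event that $\ell$ is added, or that some $y\in\partial\ell$ lies in the closure of the sample in its own subtree. The events $E_v$ and $E_{-v}$ involve different children, so they are independent. By induction, $E_\ell$ has probability $1-e^{-X(\ell)}$.

An implication path cannot traverse a clause and immediately return along it, so in a tree it follows a simple path. Any conflict in the union of the samples therefore passes through $v$, and the union is viable exactly when $E_v\cap E_{-v}$ fails. Thus $\mu_v$ is the product law conditioned on this event failing. The probabilities that the closure contains neither literal, contains $v$, or contains $-v$ are then in the ratio
\[
1\;:\;e^{X(v)}-1\;:\;e^{X(-v)}-1.
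\]
Both formulas follow.
\end{proof}

Let $D(\ell)$ be the number of literals in the subtree of the variable of $\ell$ that imply $\ell$, including $\ell$ itself. If all weights are at most $t$, then $H(x,y)\le x$ gives $0\le X(\ell)\le tD(\ell)$. Define
\[
X_0^-(\ell)=0,\qquad X_0^+(\ell)=tD(\ell),\qquad X_{r+1}^\pm(\ell)=t+\sum_{y\in\partial\ell}H\big(X_r^\pm(y),X_r^\mp(-y)\big).
\]
If all weights lie in $[0,t]$, and those within distance $r$ of the root equal $t$, the monotonicity of $H$ gives
\begin{equation}\label{eq:sandwich}
X_r^-(\ell)\le X(\ell)\le X_r^+(\ell)\qquad\text{for both root literals }\ell.
\end{equation}

\begin{lemma}\label{lem:contract}
On $\cT_\gamma$ with $\gamma<1$, the variables $X_r^-(\ell)$ and $X_r^+(\ell)$ converge almost surely to a common limit, which is at most $tD(\ell)$. The limits for the two root literals are independent, and their law is the unique solution of \eqref{eq:rde} on $[0,\infty)$.
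\end{lemma}

\begin{proof}
Here $D(\ell)$ is the size of a $\text{Poisson}(\gamma)$ Galton--Watson tree, and has mean $1/(1-\gamma)$. We have $X_0^-\le X_1^-\le X_1^+\le X_0^+$. By induction the intervals $[X_r^-(\ell),X_r^+(\ell)]$ are nested. In particular all the expectations below are finite.

Write $X^\pm=X_r^\pm(\ell)$ and $Y^\pm=X_r^\pm(-\ell)$, and put $\Delta_r=\EE[X^+-X^-]$. The pairs $(X^-,X^+)$ and $(Y^-,Y^+)$ depend on disjoint families of child subtrees, so they are independent and identically distributed. As $G$ is symmetric, $\EE[G(X^+,Y^-)]=\EE[G(X^-,Y^+)]$. Therefore
\[
\Delta_{r+1}=\gamma\,\EE\big[G(X^+,Y^-)-Y^--G(X^-,Y^+)+Y^+\big]=\gamma\Delta_r .
\]
The intervals thus shrink to a point almost surely. Passing to the limit in the recursion shows that the law of this point solves \eqref{eq:rde}.

Let $X'$ be any solution on $[0,\infty)$. Iterating \eqref{eq:rde} and using $H(x,y)\le x$ shows that $X'$ is stochastically at most $tD(\ell)$, because the $r$th generation of a subcritical tree is empty with probability tending to one. So $X'$ lies stochastically between $X_0^-$ and $X_0^+$. The two arguments of $H$ are independent in both recursions. By induction, $X'$ therefore lies stochastically between $X_r^-$ and $X_r^+$ for every $r$. This proves uniqueness.
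\end{proof}

\subsection{Proof of Lemma \ref{lem:free}}

The solution of \eqref{eq:rde} satisfies $t\le X\le tD(\ell)$, which gives the two claims about $u_\gamma$.

Let $t>0$ and $z=e^t-1$, and let $\mu$ be the probability measure on the viable sets of $\Psi$ that is proportional to $z^{|\rho|}$. No literal of $\Psi$ is failed. So $\ell$ can be added to a viable $\rho$ exactly when $-\ell\notin\cl(\rho)$, and
\[
\mu(\ell\in\rho)=\frac z{1+z}\,\mu\big(-\ell\notin\cl(\rho)\big).
\]
Write $p_v(t)=\mu(\rho\text{ does not fix }v)$. Differentiating \eqref{eq:M} gives
\begin{equation}\label{eq:deriv}
\frac d{dt}\log M^\Psi(t)=-|V_0|+\sum_{\ell\in\pm V_0}\mu\big(-\ell\notin\cl(\rho)\big)=\sum_{v\in V_0}p_v(t).
\end{equation}
If $\rho$ does not fix $v$, then $\rho\cup\{v\}$ and $\rho\cup\{-v\}$ are both viable. Hence $(1+2z)p_v(t)\le1$, and
\begin{equation}\label{eq:dom}
0\le p_v(t)\le e^{-t}.
\end{equation}

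\subsubsection*{Densities different from one}

Now $\gamma=\gamma(\alpha)<1$. Fix $t$ and integers $r<R$. For $v\in V_0$ let $B$ be the subformula of $\Psi$ induced by the variables within distance $R$ of $v$. Call a literal \emph{inner} if its out-set in $\Psi$ involves only variables at distance less than $R$ from $v$. The conflicts of an inner literal are the same in $B$ as in $\Psi$.

Call $v$ \emph{good} if $B$ is a tree and, for every literal $\ell$ within distance $r$ of $v$, both $\ell$ and all literals in conflict with $\ell$ are inner. This property is determined by $B$. All out-sets in $\cT_\gamma$ are almost surely finite, so its root is good with probability tending to one as $R\to\infty$. For a good root, the values $X_r^\pm$ are also determined by $B$.

Let $v$ be good, and condition $\mu$ on the non-inner part of $\rho$. The inner part then has the law $\mu_v$ of Section~\ref{sec:tree} on the tree $B$. The weights are $t_\ell=t$ for the inner literals that are not in conflict with the conditioned part, and $t_\ell=0$ for all other literals. In particular, all weights within distance $r$ of $v$ equal $t$.

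Moreover, $\rho$ fixes $v$ exactly when it contains a literal in conflict with $v$ or $-v$, and all such literals are inner. Lemma~\ref{lem:rec} and \eqref{eq:sandwich} thus apply for every value of the conditioned part. Averaging over that part gives
\[
e^{-G(X_r^+(v),X_r^+(-v))}\le p_v(t)\le e^{-G(X_r^-(v),X_r^-(-v))}.
\]
Both bounds are functions of $B$ with values in $[0,1]$. Sum over the good $v$, use \eqref{eq:dom} for the others, and let first $n$, then $R$, and then $r$ tend to infinity. Lemmas~\ref{lem:local} and~\ref{lem:contract} give
\[
\frac1n\sum_{v\in V_0}p_v(t)\to(1-\theta)^2u_\gamma(t)\quad\text{in probability}.
\]
By \eqref{eq:dom} and dominated convergence, the expectation of the absolute difference, integrated over $t\in(0,\infty)$, tends to zero. Since $M^\Psi(0)=1$, the uniform convergence in the lemma follows from \eqref{eq:deriv}.

\subsubsection*{The critical density}

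Let $\Phi'\subseteq\Phi''$ be random formulas of limiting densities $\gamma'<\gamma''\le1$, the second obtained from the first by adding independent clauses. Write $M'$ and $M''$ for their functions \eqref{eq:M}. Let $Q$ be the number of literals whose out-sets in the two formulas differ. Among the other literals the two conflict relations agree, so \eqref{eq:delete} gives
\[
|\log M'(t)-\log M''(t)|\le tQ .
\]
Let $\kappa_K$ be the probability that a $\text{Poisson}(1)$ Galton--Watson tree has more than $K$ vertices. Then $\kappa_K\to0$ as $K\to\infty$. An out-set in $\Phi'$ has more than $K$ elements with probability at most $\kappa_K+o(1)$. It changes only if an added clause contains the negation of one of its elements, and a random clause contains a given literal with probability $1/n$. Hence, for every $K$,
\begin{equation}\label{eq:cont}
\limsup_{n\to\infty}\frac1n\EE\big|\log M'(t)-\log M''(t)\big|\le2t\big(\kappa_K+K(\gamma''-\gamma')\big).
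\end{equation}

At densities at most one we have $|V_2|=o_\PP(n)$. So by \eqref{eq:factor}, $\log M(t)=\log M^\Psi(t)+o_\PP(n)$ for fixed $t$. Taking $\gamma''<1$ in \eqref{eq:cont}, the case already proved shows that $\gamma\mapsto S_\gamma(t)$ is uniformly continuous on $[0,1)$. It therefore extends to $\gamma=1$. Taking $\gamma''=1$ and letting $\gamma'\uparrow1$ shows that $n^{-1}\log M^\Psi(t)\to S_1(t)$ in probability when $\alpha=1$.

Finally, all these functions of $t$ have derivatives between $0$ and $e^{-t}$. Both the continuity and the convergence are therefore uniform on $[0,\infty]$.\qed

\subsection{Proof of Lemma \ref{lem:core}}

Since $\PP(\Phi\notin\SAT)$ is bounded away from zero, it suffices to bound unconditional probabilities.

\emph{Lower bound.} We count the bicycles of \cite{CR92}. If $v\in V_2$, the strongly connected component of $v$ in the implication graph is closed under negation, so all its variables lie in $V_2$. Take a longest path $\ell_1\to\dots\to\ell_s$ on distinct variables in this component. By maximality there are implications $y\to\ell_1$ and $\ell_s\to y'$ with $y$ and $y'$ on the variables of the path.

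The $s+1$ clauses involved are distinct unless $y=\ell_s$ and $y'=\ell_1$. In that case the path closes to a cycle. Some implication of the component leaves this cycle, because the component contains $-\ell_1$. Rotate the cycle so that this implication starts at $\ell_s$, and let $y'$ be its endpoint. By maximality $y'$ is again on a variable of the path, and now the clauses are distinct. Consequently, for $0<\delta\le1$,
\[
\PP\big(0<|V_2|\le\delta n^{1/3}\big)\le\sum_{s\le\delta n^{1/3}}(2n)^s(2s)^2\Big(\frac m{2n(n-1)}\Big)^{s+1}=O(\delta^3).
\]

\emph{Upper bound.} Let $\Phi_p$ contain each clause independently with probability $p=(1+An^{-1/3})/(2n)$. For a large constant $A$ it can be coupled to contain all clauses of $\Phi$ w.h.p. As $V_2$ grows when clauses are added, we may work with $\Phi_p$.

For a formula $\varphi$, let $\beta(\varphi)$ be the probability that a random set, containing each literal on the variables of $\varphi$ independently with probability $p$, is not viable. Let $\Phi_p-v$ be obtained by deleting the variable $v$ and its clauses. By considering a shortest path from $v$ to $-v$, we see that $v$ is failed if and only if its set of immediate successors is not viable in $\Phi_p-v$. The successor sets of $v$ and $-v$ are independent of each other and of $\Phi_p-v$. Therefore
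\[
\PP(v\in V_2\mid\Phi_p-v)=\beta(\Phi_p-v)^2 .
\]
The same observation shows that $\EE[\beta(\Phi_p)]$ is the probability that a given literal is failed in the model with $n+1$ variables. This is $O(n^{-1/3})$ by the second result quoted from \cite{BBC01}. Since $\beta(\Phi_p-v)\le\beta(\Phi_p)$, we also have
\[
\EE\big[\,|V_2|\,;\ \beta(\Phi_p)\le Kn^{-1/3}\big]\le K^2n^{1/3}.
\]
Two applications of Markov's inequality give $\PP(|V_2|>K^3n^{1/3})=O(1/K)$.\qed

\subsection{Proof of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Being $K$-light is determined by a neighbourhood of bounded radius. So the fraction of $K$-light literals converges in probability to the probability $\eta_K$ that a $\text{Poisson}(\alpha)$ Galton--Watson tree has at most $K$ vertices. As $\eta_K\uparrow1-\theta$, the fraction of failed literals is at most $\theta+o_\PP(1)$.

For the converse we may assume $\alpha>1$. Set aside $\lceil\sqrt n\rceil$ clauses and explore $\Out(\ell)$ in the rest. At each step, take a literal $y$ that has been found but not processed, and reveal the clauses containing $-y$. Stop when a complementary pair or $n^{0.9}$ literals have been found. W.h.p.\ all degrees are at most $\log n$, so only $o(n)$ clauses are revealed.

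The unrevealed clauses are independent and uniform among those that avoid the negations of the processed literals. The number of new literals in a step thus has a conditional law within $o(1)$ of $\text{Poisson}(\alpha)$, uniformly until we stop. For large $n$ it dominates any fixed truncation of $\text{Poisson}(\alpha')$ with $\alpha'<\alpha$. Hence the exploration is stopped before it dies out with probability at least $\theta-o(1)$.

If it finds a complementary pair, then $\ell$ is failed. Otherwise each clause that was set aside consists of the negations of two found literals with probability at least $n^{-0.2}/5$. W.h.p.\ one of them does, and again $\ell$ is failed. So the expected fraction of failed literals is at least $\theta-o(1)$. With the upper bound, this fraction converges to $\theta$ in probability.

It follows that the fraction of literals that are neither failed nor $K$-light converges to $1-\theta-\eta_K$, which is small for large $K$. Local convergence holds when the literals that are not $K$-light are marked. For fixed $r$ the sizes of radius-$r$ neighbourhoods have bounded second moments, so changing the marks of a small fraction of the literals affects only a small fraction of these neighbourhoods. Letting $K\to\infty$ proves the first claim.

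For the last claim, consider a variable $v$ of $\cT_\alpha$ and a child clause $-\ell\vee y$, where $\ell$ is a literal of $v$. Within the subtree of the child, the out-sets of $y$ and $-y$ are independent, and each is finite with probability $1-\theta$. The root lies in $V_0$ exactly when the first of these is finite for all its children.

If $v\in V_0$, the child lies in $V_0$ exactly when both out-sets within its subtree are finite, since the only further literals implied by $-y$ are those of the finite set $\Out(-\ell)$. By Poisson thinning, a root conditioned to lie in $V_0$ has independent $\text{Poisson}(\alpha(1-\theta)^2)$ numbers of such children for its two literals. Their subtrees are independent copies of $\cT_\alpha$ conditioned in the same way. Iterating gives $\cT_{\gamma(\alpha)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
At the root, UC selects a uniform variable. By Lemma~\ref{lem:local}, its number of non-failed literals has limit law $\xi$. GUC selects a uniform occurrence of a literal $\ell$. In the local limit this gives the root one extra clause containing $\ell$, and hence adds one independent Galton--Watson tree to $\Out(-\ell)$. So $\ell$ and $-\ell$ are independently non-failed with probabilities $1-\theta$ and $(1-\theta)^2$, and the limit law is again $\xi$.

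W.h.p.\ the sum of the squared degrees is $O(n)$, so every set of at most $\delta_0n$ variables meets $O(\sqrt{\delta_0}\,n)$ clauses. At a viable node fixing at most $\delta_0n$ variables, the selection of either rule is therefore within total variation distance $O(\sqrt{\delta_0})$ of the selection at the root.

Given $\varepsilon>0$, we can thus choose $K$ large and $\delta_0$ small so that w.h.p.\ the following holds at all such nodes, conditionally on $\Phi$. The number of $K$-light literals of the selected variable has a law within $\varepsilon$ of that of $\xi$, and with probability at least $1-\varepsilon$ its other literals are failed. Branching on a $K$-light literal gives a viable child and fixes at most $K$ more variables. As $\varepsilon$ is arbitrary, this proves (1). It also shows that the number of variables fixed in any given generation is bounded in probability.

For (2), fix $\varepsilon$ so small that the number of $K$-light children dominates a fixed law on $\{0,1,2\}$ whose mean exceeds some $b>1$. Put $\delta=\delta_0/(2K)$, and consider a viable node fixing at most $Kd$ variables. For $d$ generations, its descendants through $K$-light literals fix at most $2Kd\le\delta_0n$ variables. They therefore dominate a supercritical Galton--Watson process with bounded offspring. For large $d$, at least $b^d$ of them lie $d$ generations down, with probability at least some constant $c>0$.

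Given an integer $J$, choose $j$ so that generation $j$ of the process with offspring $\xi$ has at least $J$ members with probability at least $1-q-1/J$. W.h.p.\ the nodes in generation $j$ of the viable tree fix at most $Kd$ variables each, and given $\Phi$ and these nodes their subtrees are independent. The event in (2) thus has probability at least $1-q-1/J-(1-c)^J-o(1)$. Let $J\to\infty$.
\end{proof}

\end{document}
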